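# HOW TO WIN A WAR WITHOUT KNOWING THE ODDS: OPTIMAL STOPPING ON SUCCESS RUNS WITH UNKNOWN PROBABILITY

Claude

*Autonomous unpublished manuscript*

A game pays the length of the final run of heads and charges $c$ per toss. Starr solved it for an infinite horizon and a known probability $p$ of heads. We drop the assumption that $p$ is known and find the resulting loss, with exact constants, as $c\to0$. For an almost everywhere continuous prior density bounded by a multiple of a positive power of $1-p$, the least average loss is asymptotic to an explicit multiple of $c\log^3(1/c)$. A simple policy which does not use the prior attains it, while substituting the sample proportion in Starr's policy does not. On a compact subinterval of $(0,1)$, the least maximum loss is asymptotic to an explicit multiple of $c^{1/2}\log(1/c)$. A single policy attains both constants.

## 1. Introduction

A nation that hopes to sue for peace after a string of victories seldom knows its chance of winning a battle. It must learn that chance from the battles it is paying for.

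Formally, a coin with probability $p=1-q\in(0,1)$ of heads is tossed independently at cost $c\in(0,1)$ per toss. Stopping after toss $n$ pays $\phi(n)=r_n-cn$, where $r_n$ is the length of the current run of heads and $r_0=0$. Starr [10, Theorem 3] proved that, for known $p$, it is optimal to wait for a run of length $r$, and that the value is $x$, where

$$r=\text{least integer}\ge0\text{ with }p^{r+1}\le c,\qquad x=x(p)=r-\frac{c(1-p^r)}{qp^r}.\tag{1}$$

Here a *policy* $t$ is an almost surely finite stopping time, possibly randomized, which may depend on $c$ but not on $p$. Its *regret* is

$$R(p,t)=x(p)-E_p\phi(t).$$

Put $L=\log(1/c)$. We shall show that the value (1) can be approached without knowing $p$, and determine how closely. For priors satisfying (11) below, the least Bayes regret is asymptotic to $B(\pi)cL^3$ (Theorem 2). On a compact interval $I\subset(0,1)$, the minimax regret is asymptotic to $(\max_I\kappa)c^{1/2}L$ (Theorem 3). Both $B$ and $\kappa$ are given explicitly.

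Ross [8] rederived Starr's solution by a look-ahead argument, and Ferguson [3] extended it to random increments. Both take the distribution as known. Starr ends by raising the Bayes problem for unknown $p$, in connection with a related betting game; we know of no treatment for the present game. For other payoffs, Martinsek [6] and Russo, Zeevi and Zhang [9] give adaptive rules with vanishing regret or relative regret.

The closest work is that of Paindaveine [7], who finds the exact minimax constant for stopping on the last success. There, as here, regret is concentrated near the values of $p$ at which the optimal policy jumps. His problem reduces locally to a single test, and the plug-in rule is optimal. Ours remains sequential in the limit.

Several of our devices have precedents. Optimistic estimates and the integration of local losses against a prior appear in Lai [5]. Two-point least favorable priors for sequential tests appear in DeGroot [1]. Piecewise solutions of stopping problems with Poisson opportunities appear in Dupuis and Wang [2].

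## 2. The regret of a policy

Write

$$\lambda=-\log p,\qquad \mu=p/q,\qquad V=p/q^2=\mu(1+\mu),\qquad p_j=c^{1/j}\quad(j\ge1).$$

A subscript $j$ on a function of $p$ denotes its value at $p_j$. Thus $\lambda_j=L/j$, and $j\le r$ iff $p>p_j$. Limits are taken as $c\to0$ unless stated otherwise. Constants $C$ may depend on a prior or an interval that has been fixed, but not on $c,p,j,k$.

Let $G_1,G_2,\dots$ be the numbers of heads immediately preceding the successive tails, and put $S_k=G_1+\dots+G_k$. The $G_i$ are independent, with $P_p(G_i\ge s)=p^s$, mean $\mu$ and variance $V$.

Every policy is described by *targets* $s_k\in\{0,1,\dots,\infty\}$: after the $k$th tail, it stops if $s_k$ consecutive heads appear. The target $s_k$ depends only on $G_1,\dots,G_k$ and any randomization. It may be defined arbitrarily once the game has ended. The number of tails at stopping is $N=\min\{k:G_{k+1}\ge s_k\}$. Define

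$$v(s)=s-\frac{c(p^{-s}-1)}q,\qquad \ell(s)=p^s(x-v(s))=(x-s)p^s+\frac{c(1-p^s)}q,\tag{2}$$

and $\ell(\infty)=c/q$.

**THEOREM 1.** *If $E_pt<\infty$, then*

$$R(p,t)=\sum_{k\ge0}E_p[\ell(s_k);\,N\ge k].\tag{3}$$

An attempt at target $s$ succeeds with probability $p^s$ and takes $(1-p^s)/q$ tosses on average. Hence $1$, $E_pr_t$ and $E_pt$ are obtained by replacing $\ell(s)$ on the right of (3) by $p^s$, $sp^s$ and $(1-p^s)/q$, respectively. This proves (3).

Starr's Lemma (D), applied with cost $c/2$, gives $E_p\sup_n(r_n-cn/2)<\infty$. So $R(p,t)=\infty$ when $E_pt=\infty$, and that case may be ignored. Since

$$v(j)-v(j-1)=1-cp^{-j},\tag{4}$$

we have $\ell\ge0=\ell(r)$. Thus (3) contains Starr's theorem. For unknown $p$, it turns the game into the repeated estimation of $r$ with loss $\ell$.

## 3. Some properties of the loss, and a policy

Put $w_j=w_j(p)=|\ell(j-1)-\ell(j)|$.

**LEMMAS.**

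(A) *We have*

$$\ell(s)=\sum_{j\le r}w_j1\{s<j\}+\sum_{j>r}w_j1\{s\ge j\}.$$

*Here $w_j\le p^{j-1}j(\lambda_j-\lambda)$ for $j\le r$, and $w_j\le c-p^j$ for $j>r$. Also $w_{r+1}=c-p^{r+1}$ and, if $r\ge1$, $w_r=(p^r-c)/p$.*

(B) $\;c/3-2q\ell(s)\le p^s\le c/p^2+\ell(s)/q$.

(C) *For $y\ge0$, put $\bar y=\max(y,\mu)$. Then $\exp\{-k(y-\mu)^2/[2\bar y(1+\bar y)]\}$ bounds $P_p(S_k\ge ky)$ when $y\ge\mu$, and bounds $P_p(S_k\le ky)$ when $y\le\mu$.*

For (A), we obtain from (1) and (2)

$$\ell(j-1)-\ell(j)=p^{j-1}[q(r-j)+1-cp^{-r}].$$

Since $0<1-cp^{-r}\le q$, this is positive iff $j\le r$. For such $j$ the bracket is at most $\lambda(r-j)+L-r\lambda=j(\lambda_j-\lambda)$. For $j>r$ we have $w_j\le p^j(v(j-1)-v(j))=c-p^j$. The two equalities follow from the display.

The left inequality in (B) needs proof only when $s$ is finite and $y=s\lambda-L>\log3$. Write $c=p^{r+a}$ with $0<a\le1$. Since $p^a\le1-aq$,

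$$c-q\ell(s)=p^s[q(s-r)+p^a]\le c(1+y)e^{-y}<3c/4,$$

which suffices. On the right, $p^s\le c/p^2$ if $s\ge r-1$, while $x-v(s)\ge q$ by (4) if $s\le r-2$.

Assertion (C) is Chernoff's bound, whose exponent is $k\int_\mu^y(y-u)[u(1+u)]^{-1}du$.

Let $R_k$ denote the sum of the first $k$ terms in (3). Summing (B) over the targets gives

$$c\sum_kP_p(N\ge k)\le3+6R(p,t),\qquad P_p(N<k)\le ck/p^2+R_k/q.\tag{5}$$

We next define our policy. Let $\Phi$ be the standard normal distribution function, and put

$$\Psi(y)=\int_0^\infty u\,\Phi'(y-u)\,du=y\Phi(y)+\Phi'(y).$$

Define $z(p)>0$ and $g(p)$ by

$$\Psi(-z)=p\Psi(z),\qquad g(p)=1-q\Phi(z(p)).\tag{6}$$

The ratio $\Psi(-z)/\Psi(z)$ decreases from 1 to 0 on $[0,\infty)$ and is at most $e^{-z^2/2}$. Hence $z(p)$ is continuous and decreasing, and $z(p)^2\le2\lambda$. Since $(\Phi+y\Psi)'=2\Psi$, we have, for $z=z(p)$,

$$\int_{-\infty}^\infty\min\{\Psi(y),p\Psi(-y)\}\,dy=\int_0^\infty u[\Phi(-z-u)+p\Phi(z-u)]\,du=\tfrac12g(p).\tag{7}$$

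Set $\sigma=\sigma_{jk}=(kV_j)^{1/2}$, $K=\lceil L^2/c\rceil$, and

$$T_{jk}=k\mu_j-z_j\sigma-j.\tag{8}$$

The policy $\tau$ is as follows:

> With $k$ tails so far and a current run of length $j-1$, stop iff $S_k<T_{jk}$. Stop in any case at the $K$th tail.

Starr's policy stops on this run if $p\le p_j$. Ours stops if a one-sided test rejects $p\ge p_j$.

Notice that $T_{jk}=\mu_j[k-z_j(k/p_j)^{1/2}-j(e^{L/j}-1)]$, and that both factors increase with $j$. So $T_{jk}^+$ is nondecreasing in $j$, and the targets of $\tau$ satisfy

$$s_k\ge j\iff S_k\ge T_{jk}\qquad(k<K).\tag{9}$$

**LEMMA (D).** *Let $k\ge1$ and $T=k\mu_j-z\sigma-j$, with $z$ real. Put $u=\sigma(\lambda_j-\lambda)$ if $p>p_j$, and $u=k(\mu_j-\mu)/\sigma$ if $p\le p_j$. Then*

$$\begin{aligned}p^jP_p(S_k<T)&\le c\exp\{-zu-\tfrac12u^2-\tfrac12(z^+)^2\}&&(p>p_j),\\ P_p(S_k\ge T)&\le\exp\{-\tfrac12[(u-z^+-j/\sigma)^+]^2\}&&(p\le p_j).\end{aligned}\tag{10}$$

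The second line follows from (C). For the first, put $y=u/\sigma$. The likelihood ratio of $G_1,\dots,G_k$ for $p$ against $p_j$ is $\exp\{yS_k-k\psi(y)\}$, where $\psi$ is the cumulant generating function under $p_j$. Since $V$ increases with $p$, we have $\psi(y)\ge\mu_jy+V_jy^2/2$. Also $p^j=ce^{jy}$. Therefore

$$p^jP_p(S_k<T)\le ce^{-zu-u^2/2}P_{p_j}(S_k<T),$$

and (C) bounds the last factor.

## 4. Approximations: the Bayes value

Let $\pi$ be a probability density on $(0,1)$ such that

$$\pi\text{ is continuous almost everywhere, and }\pi(p)\le Cq^\delta\text{ for some }C,\delta>0.\tag{11}$$

This includes the beta densities with first parameter at least 1 and second parameter greater than 1.

**THEOREM 2.** *Under (11), as $c\to0$,*

$$\sup_t\int_0^1E_p\phi(t)\,\pi(p)\,dp=\int_0^1x(p)\pi(p)\,dp-(B(\pi)+o(1))\,cL^3,\tag{12}$$

*where*

$$B(\pi)=\int_0^1\frac{q^2g(p)}{2p^2\log^3(1/p)}\,\pi(p)\,dp\in(0,\infty).\tag{13}$$

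*The policy $\tau$, which does not depend on $\pi$, has expected payoff given by the same expansion.*

Let $\mathcal E_{jk}$ be the error event: $\{s_k<j\}$ if $p>p_j$, and $\{s_k\ge j\}$ if $p\le p_j$. By (A), $E_p\ell(s_k)=\sum_jw_jP_p(\mathcal E_{jk})$.

*The regret of $\tau$.* For $k<K$ put

$$\Lambda_k=\int E_p\ell(s_k)\,\pi\,dp,\qquad I_{jk}=\int_{q\le2q_j}w_jP_p(\mathcal E_{jk})\,\pi\,dp.$$

Since $s_0=\infty$, we have $\Lambda_0=O(c)$. We claim that, for $k\ge1$,

$$\Lambda_k=\sum_jI_{jk}+O(cL/k),\qquad I_{jk}\le\frac{CcL}k\min(1,L/j)^{1+\delta}.\tag{14}$$

Fix $p$, and let $j$ be the least index with $q>2q_j$. The omitted terms total at most $(c/q)P_p(S_k\ge T_{jk})$. Here $\mu_j>1+2\mu$, so $p_j>1/2$ and $V\le\mu_j^2/4$. For $k\ge16L\ge256$,

$$T_{jk}\ge\mu_j(k-2k^{1/2}-2L)\ge\tfrac34k\mu_j.$$

Chebyshev's inequality then bounds the probability by $4/k$. It is consequently at most $16L/k$ for all $k\ge1$. As $\pi/q$ is integrable, the first part of (14) follows.

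For the second part, use the variable $u$ of Lemma (D). On $p>p_j$ we have $w_j\le p^{j-1}ju/\sigma$ and $dp=p\,du/\sigma$. By (10) and (6), this range contributes at most

$$Cq_j^\delta\frac{cj}{\sigma^2}\Psi(-z_j)=Cq_j^{2+\delta}\frac{cj}k\Psi(z_j).$$

On $p\le p_j$, $q\le2q_j$, we have $p_j-p=qq_j(\mu_j-\mu)$ and $c-p^j\le cj(p_j-p)/p_j$. Hence $w_j\le\min(c,2cju/\sigma)$, while $|dp|=q^2\sigma\,du/k$. Splitting at $u=2j/\sigma$, we bound this contribution by

$$Cq_j^{2+\delta}\frac{cj}k\Big(1+\int_0^\infty u\,e^{-[(u/2-z_j)^+]^2/2}\,du\Big).$$

Thus $I_{jk}\le C(cj/k)q_j^{2+\delta}(1+z_j^2)$. Since $jq_j(1+z_j^2)\le3L$ and $q_j\le\min(1,L/j)$, we have proved (14).

Now let $k\ge L^3$ vary with $c$, and take $j=\lceil\xi L\rceil$, where $p^\circ=e^{-1/\xi}$ is a continuity point of $\pi$. Then $j/\sigma\to0$. For fixed $u>0$, the equalities in (A) and Lyapunov's central limit theorem give

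$$\begin{aligned}w_j&\sim cju/(p^\circ\sigma),&P_p(\mathcal E_{jk})&\to\Phi(-z(p^\circ)-u)&&(p>p_j),\\ w_j&\sim cju/\sigma,&P_p(\mathcal E_{jk})&\to\Phi(z(p^\circ)-u)&&(p<p_j).\end{aligned}$$

In both cases $|dp/du|\sim p^\circ/\sigma$. By (7) and dominated convergence, justified by (10),

$$\frac{kI_{jk}}{cL}\to\frac{\xi\,\pi(p^\circ)g(p^\circ)}{2V(p^\circ)}.\tag{15}$$

The integral of this limit over $0<\xi<\infty$ is $B(\pi)$, because $d\xi=dp/(p\lambda^2)$. By (14) this integral is finite, and dominated convergence applies again. Hence $\Lambda_k\le CcL^2/k$ for $1\le k<K$, and $\Lambda_k\sim B(\pi)cL^2/k$ uniformly for $L^3\le k<K$. Consequently

$$\sum_{k<K}\Lambda_k\sim B(\pi)cL^3.$$

The remaining term of (3) is $xP_p(N\ge K)$. By (B),

$$P_p(N\ge k+1)\le(1-c/3)P_p(N\ge k)+2qE_p\ell(s_k).$$

Since $qx\le L$, the integral of that term against $\pi$ is at most

$$CLe^{-cK/3}+2L\sum_{k<K}(1-c/3)^{K-1-k}\Lambda_k=O(cL),$$

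as one sees by splitting the sum at $K/2$. So the Bayes regret of $\tau$ is at most $(B(\pi)+o(1))cL^3$.

*The regret of any policy.* We may restrict attention to policies with $\int R\,\pi\,dp\le CcL^3$. Fix $M>0$ and $0<\xi_1<\xi_2$. Consider

$$\xi_1L\le j\le\xi_2L,\qquad L^3\le k\le(cL)^{-1},\qquad W_j=\{p:\sigma|\lambda-\lambda_j|\le M\}.$$

For small $c$ the intervals $W_j$ are disjoint and lie in a fixed compact subset of $(0,1)$. Their total length is $O(Lk^{-1/2})$, and $w_j=O(cLk^{-1/2})$ on $W_j$. The integral of the $k$th term of (3) is at least

$$\sum_j\int_{W_j}w_j\,[P_p(\mathcal E_{jk})-P_p(N<k)]\,\pi\,dp.$$

By (5), the subtracted part is at most

$$CcLk^{-1/2}\,(ck\cdot Lk^{-1/2}+cL^3)=o(cL^2/k).$$

Thus a policy cannot escape these losses by stopping early.

Again take $j=\lceil\xi L\rceil$ with $\pi$ continuous at $p^\circ$. Put $Z=(S_k-k\mu_j)/\sigma$, which is asymptotically standard normal under $p_j$. At $\lambda=\lambda_j-u/\sigma$, the likelihood ratio against $p_j$ is $\exp\{uZ-u^2/2+o(1)\}$, with a nonrandom error uniform in $|u|\le M$. Whatever the target $s_k$, it follows that

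$$\int_{W_j}w_jP_p(\mathcal E_{jk})\,\pi\,dp\ge(\pi(p^\circ)+o(1))\frac{cj}{\sigma^2}E_{p_j}\min\{J(Z),p^\circ J(-Z)\},\tag{16}$$

where $J(y)=\int_0^Mue^{uy-u^2/2}du$.

Apply Fatou's lemma, first to $Z$ and then in $\xi$. The resulting bound holds along every admissible sequence $k$, and hence uniformly in $k$. Sum it over $k$, using $\sum1/k\sim L$. Finally let $M\to\infty$, $\xi_1\to0$ and $\xi_2\to\infty$. Since $\Phi'(y)J(y)\uparrow\Psi(y)$, (7) gives the lower bound $(B(\pi)-o(1))cL^3$. This proves Theorem 2.

**COROLLARY.** *Assume (11), and let $\hat p_n$ be the proportion of heads in $n$ tosses. Suppose that, from the $\lceil L^3\rceil$th tail on, $t$ stops as soon as $\hat p_n^{\,r_n+1}\le c$. Then*

$$\liminf\frac1{cL^3}\int R(p,t)\,\pi\,dp\ge\int_0^1\frac{q^2(1+p)}{4p^2\lambda^3}\,\pi\,dp>B(\pi).$$

*The middle integral is infinite if $\pi$ is bounded away from zero near $p=0$.*

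Indeed, for the $j,k$ just considered, this policy has $s_k\ge j$ iff $Z>-(j-1)/\sigma$. The limiting value of the expectation in (16) is then replaced by $\int_{-\infty}^0\Psi+p\int_{-\infty}^0\Psi=(1+p)/4$. This exceeds (7), since $z(p)>0$.

## 5. Approximations: the worst case

The minimax constant comes from a Brownian problem. For real $\nu$ put

$$\alpha=(\nu^2+2)^{1/2}+\nu,\qquad\beta=(\nu^2+2/p)^{1/2}-\nu,$$

$$f(\nu,y)=\frac{\beta e^{-\alpha y}}{\alpha+\beta}\quad(y\ge0),\qquad f(\nu,y)=1-\frac{\alpha e^{\beta y}}{\alpha+\beta}\quad(y\le0).$$

As a function of $y$, $f$ is bounded and $C^1$. Moreover $\frac12f''+\nu f'$ equals $f$ for $y>0$ and $(f-1)/p$ for $y<0$. Start a Brownian motion with drift $\nu$ at $y$, and kill it at rate 1 above zero and at rate $1/p$ below zero. By Itô's formula, $f(\nu,y)$ is the probability that it dies below zero. Define

$$Q(\theta;m,h)=\theta^+f(\theta-m,h)+(-\theta)^+[1-f(\theta-m,h)],$$

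$$\gamma(p)=\min_{m\in\mathbb R,\,h\ge0}\ \sup_\theta Q(\theta;m,h),\qquad\kappa(p)=\frac{q\,\gamma(p)}{p^{1/2}\log(1/p)}.\tag{17}$$

The function $Q(\cdot;0,0)$ is bounded. Also $Q\to h$ as $\theta\to-\infty$, and $Q(m;m,h)\ge|m|\min\{f(0,h),1-f(0,h)\}$. By lower semicontinuity the minimum is therefore attained, and it is positive. We choose minimizers $m(p),h(p)$. They are bounded on compact subsets of $(0,1)$, and $h(p)\le\gamma(p)$.

Replacing $p$ by $p'$ changes $\beta$ by a factor of at most $\max(p/p',p'/p)$ in either direction. The same is then true of $f(\nu,h)$ and $1-f(\nu,h)$, so $\gamma$ is continuous.

Fix a compact interval $I\subset(0,1)$ of positive length, and a compact interval $I'\subset(0,1)$ containing $I$ in its interior. Let $\tau^*$ be the policy $\tau$ with (8) replaced by

$$T_{jk}=k\mu_j-(V_j/c)^{1/2}(h_j-m_jck)\quad\text{when }p_j\in I',\ \ L^{-1/2}\le ck\le L^{1/2}.\tag{18}$$

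This is (8) with $z_j$ replaced by a number $z=O(L^{1/4})$. It moves $T_{jk}/k$ by $o(1/L)$, whereas the neighboring values are at distance of order $1/L$. So (9) remains true for small $c$.

**THEOREM 3.** *As $c\to0$,*

$$\inf_t\,\sup_{p\in I}R(p,t)\sim\Big(\max_{p\in I}\kappa(p)\Big)c^{1/2}L.\tag{19}$$

*Moreover $R(p,\tau^*)\le(\kappa(p)+o(1))c^{1/2}L$ uniformly on $I$, and $\tau^*$ attains (12) for every prior satisfying (11).*

We first show that two values of $\theta$ suffice to force the bound.

**LEMMA (E).** *For each $p$ there are $a,b,h>0$ such that, with $d=(a+b)/2$ and $m=(b-a)/2$,*

$$bf(d,h)=a[1-f(-d,h)]=\sup_\theta Q(\theta;m,h).\tag{20}$$

Fix $h\ge0$ for the moment, and let primes denote derivatives in $\nu$. Put

$$A=(\nu^2+2)^{1/2},\quad \xi=h\alpha,\quad\eta=\frac\alpha\beta,\quad\chi=\frac\eta{1+\eta},\quad\rho=1+\frac A{(\nu^2+2/p)^{1/2}}\in(1,2).$$

Then $F(\nu)=1/f(\nu,h)=(1+\eta)e^\xi$. Differentiation gives

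$$A\xi'=\xi,\qquad A\eta'=\rho\eta,\qquad0\le A^2\xi''\le2\xi,\qquad0\le A^2\eta''\le(\rho^2+\rho)\eta.$$

Hence

$$AF'/F=\xi+\rho\chi,\qquad0\le A^2F''/F\le\xi^2+2\xi+(2\rho\xi+\rho^2+\rho)\chi.\tag{21}$$

From $e^{-\xi}\ge(2-\xi)/(2+\xi)$ we also obtain

$$\frac{F-1}F\le\frac{2\xi+(2-\xi)\chi}{2+\xi}\le\xi+\rho\chi.\tag{22}$$

Now

$$\begin{aligned}&2(2+\xi)(\xi+\rho\chi)^2-[2\xi+(2-\xi)\chi][\xi^2+2\xi+(2\rho\xi+\rho^2+\rho)\chi]\\&\qquad=\chi\xi[\xi^2+2(\rho-1)(2-\rho)]+\chi^2\rho[(\rho-1)(2+3\xi)+2\xi^2]\ge0.\end{aligned}$$

Therefore $0\le(F-1)F''\le2F'^2$. In other words, both $1/f$ and $1/(1-f)$ are convex in $\nu$.

For $d\ge0$ define

$$b=\frac F{F'}(d),\quad\gamma_+=\frac1{F'(d)},\quad a=\frac{F(F-1)}{F'}(-d),\quad\gamma_-=\frac{(F-1)^2}{F'}(-d).$$

The tangents to $1/f$ at $d$ and to $1/(1-f)$ at $-d$ give

$$(\nu-d+b)f(\nu,h)\le\gamma_+,\qquad(a-d-\nu)[1-f(\nu,h)]\le\gamma_-,$$

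with equality at $\nu=d$ and $\nu=-d$, respectively. Thus (20) follows if we can solve

$$\gamma_+=\gamma_-,\qquad a+b=2d.\tag{23}$$

At $h=0$, the identity $\eta(\nu)\eta(-\nu)=p$ gives $\gamma_-=p\gamma_+<\gamma_+$. As $h$ increases, $\gamma_+$ decreases to zero. Meanwhile $\gamma_-$ increases, because by (21) and (22)

$$\frac{\partial\log\gamma_-}{\partial\xi}=\frac{2F}{F-1}-1-\frac1{\xi+\rho\chi}>0.$$

So the first equation in (23) has a unique solution $h(d)>0$, which is continuous in $d$.

At $h=1$ we have $\gamma_+\to0$ and $\gamma_-\to1$ as $d\to\infty$. Hence $h(d)<1$ for large $d$, and so $F(-d)\to1$ along the solution curve. By (21) and (22),

$$a\le AF(-d)\sim d,\qquad b\le A/[\rho(d)\chi(d)]\sim d/2.$$

Thus $a+b-2d$ is negative for large $d$. It is positive at $d=0$, so it vanishes somewhere, and the lemma is proved.

*The lower bound in Theorem 3.* Fix $p$ in the interior of $I$. Take $a,b,d,h$ from Lemma (E), and call the common value in (20) $\gamma^*$, so that $\gamma^*\ge\gamma(p)$. Evaluate $\alpha$ and $\beta$ at $\nu=-d$, and determine $D,\omega>0$ by

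$$2d\omega=D(\alpha+p\beta),\qquad a=\omega+qD.$$

Put

$$U(y)=a-De^{-\alpha y}\quad(y\ge0),\qquad U(y)=\omega e^{2dy}-pDe^{\beta y}\quad(y\le0).$$

Then $U$ is $C^1$. The function $(\omega e^{2dy}-U)/p-(a-U)$ vanishes at zero, has positive derivative for $y\le0$, and is convex for $y\ge0$. It therefore has the sign of $y$, and substitution gives

$$\tfrac12U''-dU'=-\min\{a-U,\ (\omega e^{2dy}-U)/p\}.\tag{24}$$

In particular $U$, $U'$ and $U''$ are bounded and Lipschitz. Furthermore

$$U(y)=\omega e^{2dy}f(d,y)+a[1-f(-d,y)].$$

Indeed, the difference of the two sides is $C^1$, and is a multiple of $e^{-\alpha y}$ for $y\ge0$ and of $e^{\beta y}$ for $y\le0$; so it vanishes. With $\zeta=\omega e^{2dh}/b$, (20) now gives $U(h)=(\zeta+1)\gamma^*$.

Let $j=\lceil L/\lambda\rceil$ and

$$\Delta=j(c/V_j)^{1/2}\sim\frac q{\lambda p^{1/2}}\,c^{1/2}L.\tag{25}$$

Let $p_+$ and $p_-$ be the values of $p_j\exp\{\theta(c/V_j)^{1/2}\}$ at $\theta=b$ and $\theta=-a$. Both lie in $I$ for small $c$, and subscripts $\pm$ will refer to them. By (A) and (4),

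$$\ell_+(j-1)\sim\frac{cb\Delta}p,\qquad\ell_-(j)\sim ca\Delta,\qquad\ell_-(s)\ge\frac{c+p_-^s}C\quad(s\ne j-1,j).\tag{26}$$

Let $2dX_i$ be the log likelihood ratio of $G_i$ for $p_+$ against $p_-$. Then $X_i=(c/V_j)^{1/2}(G_i-\mu_-)-dc+o(c)$, with a nonrandom error. By Taylor's formula, uniformly in $y$,

$$E_-U(y+X_1)=U(y)+c(\tfrac12U''-dU')(y)+o(c).$$

Also $E_-[U(y+X_1);G_1\ge s]$ equals $cU(y)+o(c)$ for $s=j$, and $cU(y)/p+o(c)$ for $s=j-1$. For every $s$ it is $O(p_-^s)$. Hence there is $\varepsilon=\varepsilon(c)\to0$ such that, for all $y$ and $s$,

$$U(y)-E_-[U(y+X_1);G_1<s]\le\frac{1+\varepsilon}\Delta\Big[\frac\omega be^{2dy}\ell_+(s)+\ell_-(s)\Big]+\varepsilon c.\tag{27}$$

For $s=j$ and $s=j-1$, this follows from (26) and the two terms of the minimum in (24). For other $s$ the left side is $O(c+p_-^s)$, and (26) suffices because $\Delta\to0$.

Take any policy with finite regrets at $p_\pm$. Insert $y=h+X_1+\dots+X_k$ and $s=s_k$ in (27), take $E_-$ on $\{N\ge k\}$, and sum over $k$. The left side telescopes. By (3) and (5),

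$$(\zeta+1)\gamma^*\le\frac{1+\varepsilon}\Delta[\zeta R(p_+,t)+R(p_-,t)]+\varepsilon[3+6R(p_-,t)].$$

Thus $\max_\pm R(p_\pm,t)\ge(\gamma^*-o(1))\Delta$, uniformly in $t$. With (25) and the continuity of $\kappa$, this proves the lower bound in (19).

*The upper bound.* Let $p\in I$ vary with $c$, and let $j$ be an integer nearest $L/\lambda$. Define $\theta$ by $p=p_j\exp\{\theta(c/V_j)^{1/2}\}$, and again put $\Delta=j(c/V_j)^{1/2}$. Then $p^j=ce^{\theta\Delta}$, with $\theta\Delta$ bounded. Passing to a subsequence, we may suppose

$$p\to p^\circ,\qquad\theta\to\theta^\circ\in[-\infty,\infty],\qquad(m_j,h_j)\to(m,h).$$

By continuity, $h\le\gamma(p^\circ)$ and, at $p^\circ$, $Q(\cdot;m,h)\le\gamma(p^\circ)$. It is enough to prove $\limsup R(p,\tau^*)/\Delta\le\gamma(p^\circ)$.

For $k<L^4$, (A) and (10) give $E_p\ell(s_k)\le c/q+rLc/p=O(cL^2)$. These terms contribute $O(cL^6)=o(\Delta)$ to (3), and $P_p(N<L^4)\to0$ by (5).

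For $L^4\le k<K$, the numbers $T_{j-1,k}/k$ and $T_{j+1,k}/k$ lie on opposite sides of $\mu$, at distance at least $1/(CL)$. By (C), outside an event of probability at most $2Ke^{-L^2/C}$, all these targets belong to $\{j-1,j\}$. Since $p^j\ge c/C$, it also follows that $P_p(N\ge K)$ is smaller than every power of $c$.

One of $j-1,j$ equals $r$; call the other $s^*$. As $\ell\le CL$, we obtain

$$\begin{aligned}R(p,\tau^*)&=w_j\sum_{L^4\le k<K}P_p(N\ge k,\ s_k=s^*)+o(\Delta)\\&=|1-e^{-\theta\Delta}|\,P_p(L^4\le N<K,\ s_N=s^*)+o(\Delta).\end{aligned}\tag{28}$$

Suppose first that $\theta^\circ$ is finite. The independent vectors

$$\big((c/V_j)^{1/2}(G_i-\mu_j),\ \ 1\{G_i=j-1\},\ \ 1\{G_i\ge j\}\big)$$

have characteristic function

$$1+c\big[i\theta^\circ y_1-\tfrac12y_1^2+(1/p^\circ-1)(e^{iy_2}-1)+e^{iy_3}-1\big]+o(c).$$

For identically distributed summands, convergence in law of the row sums implies convergence of the partial-sum processes to the corresponding Lévy process [4, Chapters 15–16]. On the time scale $u=ck$, the limit here consists of a Brownian motion with drift $\theta^\circ$ and Poisson processes of rates $1/p^\circ-1$ and $1$, all independent.

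By (18), on compact subsets of $0<u<\infty$, the process $(c/V_j)^{1/2}(S_k-T_{jk})$ converges to a Brownian motion $Y$ with drift $\theta^\circ-m$ started at $h$. In the limit, the game ends at a point of the second Poisson process, or at a point of the first with $Y<0$, whichever comes first. Almost surely these points are positive and isolated, and $Y\ne0$ at each. The continuous mapping theorem therefore gives $P_p(s_N=j-1)\to f(\theta^\circ-m,h)$. By (28), $R/\Delta\to Q(\theta^\circ;m,h)\le\gamma(p^\circ)$.

Suppose next that $|\theta|\to\infty$. For $L^4\le k<K$ and $u=ck$, both (8) and (18) give

$$(c/V_j)^{1/2}(k\mu-T_{jk})=(1+o(1))\theta u+e_k,\qquad-Cu\le e_k\le h_j+Cu+Cu^{1/2}.$$

If $\theta\to+\infty$, (C) yields $P_p(s_k=s^*)\le e^{-\theta^2ck/C}$. Since $w_j\le Cc\theta\Delta$, the sum term in (28) is $O(\Delta/\theta)=o(\Delta)$.

If $\theta\to-\infty$, then $w_j\le c|\theta|\Delta$. Fix $\varepsilon>0$. The indices with $|\theta|u\le h+\varepsilon$ contribute at most $(h+\varepsilon)\Delta$. For the others the same exponential bound holds, with $C$ depending on $\varepsilon$, so they contribute $o(\Delta)$. Hence $\limsup R/\Delta\le h\le\gamma(p^\circ)$.

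*The Bayes regret of $\tau^*$.* The first part of (14) is unaffected by (18), and only the $I_{jk}$ with $j,k$ as in (18) change. For these, bound the error probability by 1 when $u\le4|z|$, where $w_j\le Ccju/\sigma$. For larger $u$ use (10). This gives

$$I_{jk}\le C(1+z^2)cL/k\le CcL^{3/2}/k.$$

Their total is $O(cL^{5/2}\log L)=o(cL^3)$. All the altered indices have $k<K/2$, so the term for stopping at the $K$th tail is still $O(cL)$. Theorem 3 is proved.

## 6. Numerical results

Letting $I$ shrink to a point in the two bounds of Section 5 shows that $\gamma^*=\gamma(p)$. So (17) can be evaluated by solving the two equations (23). The table gives rounded solutions of (6) and (23). They are illustrative and play no part in the proofs.

| $p$ | $z(p)$ | $g(p)$ | $(1+p)/2$ | $m$ | $h$ | $\gamma(p)$ | $\kappa(p)$ |
|---|---|---|---|---|---|---|---|
| .25 | .549 | .469 | .625 | −.17 | .12 | .278 | .300 |
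| .50 | .276 | .696 | .750 | −.08 | .07 | .247 | .252 |
| .75 | .115 | .864 | .875 | −.03 | .03 | .227 | .228 |

The third and fourth columns compare $\tau$ with the plug-in policy of the Corollary. The difference has a simple source. Near $p_j$, a target that is too low loses $1/p$ times as much per attempt as one that is too high, so some optimism pays.

## 7. Concluding. The $n$-stage game

Suppose that at most $n$ tosses are allowed, where $n\ge L^3/c$, and let $x_n(p)$ be the value for known $p$. Then Theorems 2 and 3 remain true with $x_n$ in place of $x$ and with our policies truncated at $n$, provided the priors are supported in a compact subset of $(0,1)$.

To see this, consider a policy that stops by the $K$th tail. Truncating it at $n$ changes its expected payoff by at most

$$2E_p[S_K+K;\ S_K+K>n].$$

By (C) and the Schwarz inequality this is $o(c)$, uniformly on compact sets. Starr's policy, stopped at the $K$th tail, has regret $x(1-p^r)^K=o(c)$ by (3). Thus $x-x_n=o(c)$ on compact sets, and both the upper and the lower bounds carry over.

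We have not treated shorter horizons, the minimax problem as $p$ approaches 0 or 1, or Starr's related betting game.
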